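# When Does Maximum Entropy Density Control of Discrete-Time Linear Systems Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ito and Kashima expressed the maximum entropy policy that steers a noise-free discrete-time linear system between two Gaussian distributions through $n\times n$ matrix square roots. We ask which systems admit a formula once process noise and time-varying regularization weights are allowed. Under their invertibility and reachability assumptions, and with nonzero input matrices, we answer this for every individual system. If the weight is constant and no noise enters before the last step, the optimality equations have $2^n$ solutions for generic end-point covariances, and square roots suffice. In every other case they have $D\ge(n+2)2^{n-1}$ complex solutions, and their Galois group is the full symmetric group. For $n\ge2$, the optimal policy then cannot be expressed by radicals, exponentials, integrals, and eigenvalue problems of size less than $D$. The result covers discounting and unregularized covariance steering.

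## I. Introduction

Density control steers the state distribution of a dynamical system to a prescribed target at least cost. For linear systems, quadratic costs, and Gaussian end points, it amounts to a boundary value problem for a Riccati equation and a Lyapunov equation.

A few instances have been solved in closed form. They include continuous-time systems whose noise matches the control channel [3] and noise-free discrete-time systems [4]. Ito and Kashima [1], [2] added the noise-free discrete-time problem with entropy regularization, called maximum entropy (MaxEnt) density control. Their formula uses square roots of $n\times n$ matrices, whatever the horizon.

They note that their method will not handle process noise. It also requires a constant regularization weight, which excludes the discounting commonly used in reinforcement learning. This leaves the possibility that other formulas exist, at least for special systems. Natural candidates are chains of integrators, noise in the input channel, and weights tuned to offset the noise. We determine exactly which systems have a closed form.

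*Contributions:* We work under the invertibility and reachability assumptions of [1], with nonzero input matrices. The system need not be generic, and the input and noise matrices may have low rank. Call an intermediate time a *defect* if noise has just entered or the weight has just changed.

1. Without defects, we find all solutions of the optimality equations for generic end points. There are $2^n$, which corrects the count in [1, Proposition 5].
2. With at least one defect, we prove that the Galois group is the full symmetric group on the $D$ complex solutions. We also show that $D\ge2^{n-1}(2+n\delta)$, where $\delta\ge1$ is a weighted number of defects. This bound is sharp for $n=1$ and for $\delta=1$.
3. We deduce that for $n\ge2$, any defect raises the size of the eigenvalue problems needed in a closed form from at most $n$ to exactly $D$.

*Related work:* The closest work is that of Liu, Rapakoulias, and Tsiotras [5]. They prove existence and uniqueness for unregularized covariance steering with noise and solve it by semidefinite programming. In [5, Remark 4] they suggest that a closed form may not exist even for matched noise. Our theorem settles this under the assumptions above. Proposition 1 adapts their terminal covariance map and positivity criterion to the regularized problem.

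Recent extensions of discrete-time density control treat Gaussian mixtures [6], mutual information costs [7], and nonlinear dynamics [8]. Algebraic degrees have been studied in geometric optimization [9] and semidefinite programming [10], and topological Galois theory has been applied to Witsenhausen's problem [11].

Our notion of closed form follows Khovanskii [13], and the strategy of combining double transitivity with a transposition is due to Harris [12]. The difficulty here is that the system is fixed and only the two end-point covariances vary. We handle this by comparing the congruence symmetry of the defect-free equation with the pole that a defect creates.

*Organization:* Section II formulates the problem and reduces it to one matrix equation. Sections III and IV treat systems without and with defects. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

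*Notation:* Let $\mathbb S$ be the space of complex symmetric $n\times n$ matrices, with dimension $d=n(n+1)/2$ and bilinear form $\langle X,Y\rangle=\operatorname{tr}(XY)$. Gradients and adjoints refer to this form. "Generic" means outside a proper algebraic subset. A solution is *nondegenerate* if the Jacobian of the equations is invertible there. The symmetric and alternating groups are $\mathfrak S_D$ and $\mathfrak A_D$.

## II. Problem Formulation and Preliminary Analysis

**Problem 1 (MaxEnt density control with noise and varying weights).** Find a policy $u_k\sim\pi_k(\cdot|h_k)$, with square-integrable inputs, that minimizes

$$
\mathbb E\sum_{k=0}^{N-1}\Big(\tfrac12x_k^\top Q_kx_k+x_k^\top S_ku_k+\tfrac12u_k^\top R_ku_k-\varepsilon_k\mathcal H(\pi_k(\cdot|h_k))\Big)\tag{1}
$$

subject to

$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad x_0\sim\mathcal N(0,\bar\Sigma_0),\qquad x_N\sim\mathcal N(0,\bar\Sigma_N).
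$$

Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $h_k$ is the history up to $x_k$, and $\mathcal H$ is differential entropy. The noise $w_k\sim\mathcal N(0,W_k)$ is independent of $(h_k,u_k)$. We require $\bar\Sigma_0,\bar\Sigma_N,R_k\succ0$, $\bar Q_k:=Q_k-S_kR_k^{-1}S_k^\top\succeq0$, and $\varepsilon_k\ge0$. If $\varepsilon_k=0$, the entropy term is omitted and $\pi_k$ need not have a density. ◇

The *system* consists of all these data except $\bar\Sigma_0,\bar\Sigma_N$. Let $\mathcal O$ be the interior of the set of pairs $(\bar\Sigma_0,\bar\Sigma_N)$ that are feasible with finite cost. We assume the following throughout.

**Assumption 1.** For every $k$, $\bar A_k:=A_k-B_kR_k^{-1}S_k^\top$ is invertible and $B_k\ne0$. ◇

**Assumption 2.** For some $0<k_{\rm r}<N$, the pair $(A_k,B_k)$ is reachable both on $[0,k_{\rm r}]$ and on $[k_{\rm r},N]$. ◇

Apart from $B_k\neq0$, these are equivalent to the assumptions of [1]. Assumption 2 holds for time-invariant reachable systems with $N\ge2n$.

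The optimality equations are

$$
\begin{aligned}
\Pi_k&=\bar Q_k+\bar A_k^\top\Pi_{k+1}\mathcal A_k,\\
\Sigma_{k+1}&=\mathcal A_k\Sigma_k\mathcal A_k^\top+\varepsilon_kB_kV_k^{-1}B_k^\top+W_k,\qquad \Sigma_0=\bar\Sigma_0,\quad\Sigma_N=\bar\Sigma_N,
\end{aligned}\tag{2}
$$

where

$$
V_k=R_k+B_k^\top\Pi_{k+1}B_k,\quad K_k=-V_k^{-1}(B_k^\top\Pi_{k+1}A_k+S_k^\top),\quad\mathcal A_k=A_k+B_kK_k.
$$

We consider solutions in $\mathbb S$ with all $V_k$ invertible. A real solution with all $V_k\succ0$ defines the policy

$$
u_k\sim\mathcal N(K_kx_k,\varepsilon_kV_k^{-1}).\tag{3}
$$

We first normalize the system. Mark by a circle the Riccati solution with $\Pi_N^\circ=0$. Then $V_k^\circ\succ0$ and $\mathcal A_k^\circ$ is invertible. Introduce the variables

$$
\tilde x_k=\Psi_kx_k,\qquad\tilde u_k=(V_k^\circ)^{1/2}(u_k-K_k^\circ x_k),\qquad\Psi_k=\Psi_{k+1}\mathcal A_k^\circ .
$$

Completing squares gives a problem with $A_k=I$, $Q_k=0$, $S_k=0$, and $R_k=I$. Solutions of (2) correspond through $\Pi_k=\Pi_k^\circ+\Psi_k^\top\tilde\Pi_k\Psi_k$. Covariances and gains undergo fixed invertible affine changes, and the cost changes by an affine function of $\bar\Sigma_0$.

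Feedback preserves reachability, so we can choose $\Psi_N$ to make the total Gramian equal to $I$. We work in these variables and drop the tildes. The matrices $T_k:=\sum_{j=k}^{N-1}B_jB_j^\top$ are then distinct and satisfy

$$
I=T_0\succeq T_1\succeq\dots\succeq T_N=0,\qquad0\prec T_{k_{\rm r}}\prec I.\tag{4}
$$

Put $\Sigma_{\rm i}:=\bar\Sigma_0$, $\Sigma_{\rm f}:=\bar\Sigma_N-W_{N-1}$, $c_k:=\varepsilon_k-\varepsilon_{k-1}$, and

$$
Z:=I+\Pi_N,\qquad X_k:=I-T_k+T_kZ,\qquad\tau_k(Z):=\det X_k.
$$

Let $\mathcal U\subset\mathbb S$ be the set where no $\tau_k$ vanishes. The following is proved in Appendix A.

**Proposition 1.**

(i) Solutions of (2) correspond bijectively to solutions $Z\in\mathcal U$ of

$$
\Sigma_{\rm f}=Z^{-1}\Sigma_{\rm i}Z^{-1}+F(Z),\tag{5}
$$

where

$$
F(Z):=\varepsilon_0Z^{-1}+\sum_{k=1}^{N-1}\big(c_kX_k^{-1}T_k+X_k^{-1}W_{k-1}X_k^{-\top}\big).
$$

The map $F$ is locally a gradient, and $Z^{-1}=\mathcal A_{N-1}\cdots\mathcal A_0$.

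(ii) For real $Z\in\mathcal U$, the matrices $V_0,\dots,V_{N-1}$ have, in total, as many negative eigenvalues as $Z$.

(iii) The set $\mathcal O$ is nonempty. On $\mathcal O$, equation (5) has a solution $Z\succ0$, and (3) is the unique optimal policy. Where the optimal cost is differentiable, its gradient in $\bar\Sigma_N$ is $-\Pi_N/2$. ◇

Next, we specify what counts as a formula. Let $\mathbb K_0$ be the field of complex rational functions of the entries of $\bar\Sigma_0,\bar\Sigma_N$.

**Definition 1.** A family of functions on $\mathcal O$ has a *closed form of order $q$* if, on some nonempty open subset, its members agree with elements of the last field of a finite tower $\mathbb K_0\subset\mathbb K_1\subset\cdots$. The fields consist of meromorphic functions on a complex ball containing that subset. Each step is $\mathbb K_{j+1}=\mathbb K_j(y)$, where one of the following holds:

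- (a) $y$ is a root of a nonzero polynomial of degree at most $q$ over $\mathbb K_j$;
- (b) all first partial derivatives $\partial y$ lie in $\mathbb K_j$;
- (c) all logarithmic derivatives $\partial y/y$ lie in $\mathbb K_j$. ◇

This allows arbitrary radicals, exponentials, logarithms, and indefinite integrals. It also allows spectral decompositions of matrices of size at most $q$, and hence their square roots. The constants may depend on the system in any way.

Finally, consider the map

$$
p:\mathbb S\times\mathcal U\to\mathbb S^2,\qquad p(\Sigma_{\rm i},Z)=\big(\Sigma_{\rm i},\,Z^{-1}\Sigma_{\rm i}Z^{-1}+F(Z)\big).
$$

Its Jacobian is invertible at $(tI,I)$ for large $t$. Hence $p$ is a finite unramified covering over the complement $\Omega$ of some algebraic hypersurface. Let $D$ be its number of sheets and $\mathcal G\subset\mathfrak S_D$ its monodromy group. By [12], $\mathcal G$ is the Galois group over $\mathbb K_0$ of the field generated by all solutions of (5).

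## III. Systems Without Defects

For $1\le k\le N-1$, define

$$
e_k:=\begin{cases}2,&W_{k-1}\ne0,\\1,&W_{k-1}=0,\ \varepsilon_k\ne\varepsilon_{k-1},\\0,&\text{otherwise},\end{cases}\qquad\delta:=\sum_{k=1}^{N-1}e_k.
$$

Time $k$ is a *defect* if $e_k>0$. The problem of [1] has $\delta=0$.

**Proposition 2.** Let $\delta=0$, $\varepsilon:=\varepsilon_0$, and $\Sigma_{\rm i},\Sigma_{\rm f}\succ0$. For generic such data, (5) has exactly $2^n$ solutions, all real:

$$
Z^{-1}=\Sigma_{\rm i}^{-1/2}\big(\Lambda-\tfrac\varepsilon2I\big)\Sigma_{\rm i}^{-1/2},\qquad\Lambda^2=\tfrac{\varepsilon^2}4I+\Sigma_{\rm i}^{1/2}\Sigma_{\rm f}\Sigma_{\rm i}^{1/2}.\tag{6}
$$

For exactly $\binom nj$ of them, the $V_k$ have $j$ negative eigenvalues in total. For all such data, generic or not, the root $\Lambda\succ0$ gives the optimal policy. ◇

*Proof:* Here $F(Z)=\varepsilon Z^{-1}$, and completing the square turns (5) into (6). Generically, $\Lambda^2$ has distinct eigenvalues, all greater than $\varepsilon^2/4$. Its square roots are obtained by choosing $n$ signs, and $Z$ has one negative eigenvalue for each minus sign. Pairs $(\Sigma_{\rm i},Z)$ with $Z\notin\mathcal U$ form a set of dimension $2d-1$, so they do not occur for generic data. Finally, $\mathcal U$ contains every $Z\succ0$, and such a solution gives the optimal policy, as shown in Appendix A. Proposition 1(ii) gives the remaining claim. ∎

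**Remark 1.** In [1, Proposition 5], the coupled Riccati equations for $\Pi_k$ and $H_k=\Sigma_k^{-1}-\Pi_k$ are said to have at most two solutions. This omits the indefinite square roots.

For example, in the original variables take $A_k=B_k=R_k=\varepsilon=1$, $Q_k=S_k=0$, $N=2$, and $\bar\Sigma_0=\bar\Sigma_2=3/4$. Both $(\Pi_0,\Pi_1,\Pi_2)=(1/3,1/2,1)$ and $(2,-2,-2/3)$ are solutions, with $H_k=\Pi_{2-k}$. Two uncoupled copies therefore have at least four solutions. The optimal policy of [1, Theorem 1] and its uniqueness are unaffected. ◇

## IV. Systems With Defects

We show that $\mathcal G$ is doubly transitive (Proposition 3) and contains a transposition (Proposition 4). We then bound $D$ (Proposition 5) and obtain the classification (Theorem 1).

As in [1], time reversal handles the part of the horizon on which one Gramian may be singular. Put $\hat Z=Z^{-1}$, $\hat T_k=I-T_k$, and $\hat X_k=I-\hat T_k+\hat T_k\hat Z=X_kZ^{-1}$. Multiplying (5) by $Z$ on both sides gives

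$$
\Sigma_{\rm i}=\hat Z^{-1}\Sigma_{\rm f}\hat Z^{-1}-\varepsilon_{N-1}\hat Z^{-1}+\sum_{k=1}^{N-1}\big(c_k\hat X_k^{-1}\hat T_k-\hat X_k^{-1}W_{k-1}\hat X_k^{-\top}\big).\tag{7}
$$

This has the form (5). The arguments below use neither the signs of the coefficients nor the ordering of the $T_k$. By (4), $T_k\succ0$ or $\hat T_k\succ0$ for every $k$. When studying a given defect, we may therefore assume $T_k\succ0$.

**Proposition 3.** If $\delta>0$, then $\mathcal G$ is doubly transitive. ◇

**Proposition 4.** If $\delta>0$, then $\mathcal G$ contains a transposition. ◇

**Proposition 5.** We have $D\ge2^{n-1}(2+n\delta)$. Equality holds if $n=1$. It also holds if $m=1$, $W_k\equiv0$, and $\varepsilon_0>0=\varepsilon_1=\dots=\varepsilon_{N-1}$. ◇

The proofs are in Appendices C–E. A doubly transitive group that contains one transposition contains all of them. This gives the main result, whose statements on closed forms are verified in Appendix F.

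**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(i) If $\delta=0$, then $D=2^n$ and the optimal gains have a closed form of order $n$.

(ii) If $\delta>0$, then

$$
\mathcal G=\mathfrak S_D,\qquad D\ge2^{n-1}(2+n\delta).
$$

If $n=1$ and $\delta\le2$, the optimal gains are expressible by radicals. In all other cases with $\delta>0$, the family of optimal gains has a closed form of order $D$, and neither this family nor the optimal cost has one of smaller order. ◇

**Corollary 1.** Consider a time-invariant reachable system with $\bar A$ invertible, $N\ge2n$, noise covariance $W$, and weight $\varepsilon\ge0$. Multiply stage $k$ of (1) by $\gamma^k$, where $\gamma>0$. The optimal gains have closed forms of order bounded independently of $N$ if and only if $W=0$ and either $\gamma=1$ or $\varepsilon=0$. ◇

*Proof:* Discounting leaves $\bar A$ unchanged and gives $\varepsilon_k=\gamma^k\varepsilon$. Thus $\delta=0$ in the stated cases, and $\delta\ge N-1$ otherwise. ∎

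**Remark 2.** Assumption 2 cannot be replaced by reachability on $[0,N]$. Take a normalized system with $n=N=2$, $B_0=(1,0)^\top$, $B_1=(0,1)^\top$, $W_0=I$, and $\varepsilon_k\equiv0$. Then $T_1$ is a projection and $X_1(-Z)=(I-2T_1)X_1(Z)$, so (5) is invariant under $Z\mapsto-Z$. The scaling argument of Appendix E still gives $D\ge4$. Since $\mathcal G$ preserves the pairs $\{Z,-Z\}$, it is not $\mathfrak S_D$. ◇

## V. Examples

The example in [1, Section VI] has $n=2$, $m=1$, and $N=30$, and its optimal policy is expressible by square roots. Any discount factor $\gamma\in(0,1)$ gives $\delta=29$, so a formula must then use a root of a polynomial of degree at least $120$. Any constant nonzero noise covariance gives $\delta=58$ and raises this bound to $236$.

Next, consider the scalar minimum energy problem for $x_{k+1}=x_k+u_k+w_k$, with $W_k=1$, $\varepsilon_k=0$, and $N\ge2$. This is the simplest case of matched noise in [5, Remark 4]. In the original variables, (5) reads

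$$
\bar\Sigma_N=\frac{\bar\Sigma_0}{(1+N\Pi_N)^2}+\sum_{j=0}^{N-1}\frac1{(1+j\Pi_N)^2}.
$$

Its group is $\mathfrak S_{2N}$. It is solvable by radicals for $N=2$ and for no longer horizon, although its continuous-time counterpart needs only one square root [3].

## VI. Conclusion

Under Assumptions 1 and 2, we classified the discrete-time Gaussian MaxEnt density control problems according to the closed forms they admit. For $n\ge2$, a formula of order $n$ exists exactly when the weight is constant and no noise enters before the last step. The obstruction concerns formulas only and is consistent with efficient numerical methods such as [5].

We have not determined the exact value of $D$ for every system. Horizons too short for Assumption 2 and continuous-time systems with mismatched noise also remain to be classified.

## Appendix A: Proof of Proposition 1

(i) Backward induction from $X_N=I$ gives

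$$
I+B_kB_k^\top\Pi_{k+1}=X_kX_{k+1}^{-1},\qquad\mathcal A_k=X_{k+1}X_k^{-1},\qquad\Pi_k=\Pi_NX_k^{-1}.
$$

In particular $\det V_k=\tau_k/\tau_{k+1}$, so the recursion is defined exactly when $Z\in\mathcal U$. The closed-loop transition matrix from $k$ to $N$ is $X_k^{-1}$, and

$$
X_{k+1}^{-1}B_kV_k^{-1}B_k^\top X_{k+1}^{-\top}=X_k^{-1}(T_k-T_{k+1})X_{k+1}^{-\top}=X_k^{-1}T_k-X_{k+1}^{-1}T_{k+1}.
$$

Solving the covariance recursion and summing by parts gives (5). Since $d\Pi_k=X_k^{-\top}(dZ)X_k^{-1}$, we have $F=\nabla f$ for

$$
f(Z)=\sum_{k=1}^{N-1}\operatorname{tr}(W_{k-1}\Pi_k)+\sum_{k=0}^{N-1}\varepsilon_k\log\det V_k.
$$

(ii) Let $\Gamma=[B_0\ \cdots\ B_{N-1}]$. For $x_0=0$ and no noise, the form $\sum_k\|u_k\|^2+x_N^\top\Pi_Nx_N$ has matrix $I+\Gamma^\top\Pi_N\Gamma$. Since $\Gamma\Gamma^\top=I$, this matrix is orthogonally similar to $Z\oplus I$. Completing squares shows that it is also congruent to $V_0\oplus\dots\oplus V_{N-1}$.

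(iii) If $Z\succ0$, then $\tau_k=\det(I-T_k+T_k^{1/2}ZT_k^{1/2})>0$, and all $V_k\succ0$ by (ii). Complete squares as in [1, Proposition 1], including the noise terms. The cost $J$ of any policy satisfies

$$
2J+\mathbb E[x_N^\top\Pi_Nx_N]\ge\operatorname{tr}\big(\Sigma_{\rm i}(I-Z^{-1})+W_{N-1}\Pi_N\big)+f(Z)+\text{const},\tag{8}
$$

with equality exactly for (3). The terminal term is the same for all feasible policies. Hence any solution $Z\succ0$ gives the unique optimal policy, and (8) makes $-\Pi_N/2$ a subgradient of the optimal cost. Since $p$ is a local diffeomorphism at $(tI,I)$ for large $t$, the set $\mathcal O$ is nonempty.

For data in $\mathcal O$, subtracting $tI$ from both covariances preserves feasibility for small $t>0$. Applying (8) to that pair yields

$$
f(Z)-\operatorname{tr}(\Sigma_{\rm i}Z^{-1}+\Sigma_{\rm f}Z)\le\text{const}-t\operatorname{tr}(Z+Z^{-1}),\qquad Z\succ0.
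$$

The left-hand side therefore attains a maximum at some $Z\succ0$. Its stationarity condition is (5). ∎

## Appendix B: Lemmas for the Proofs of Propositions 3–5

Fix a defect $k$ with $T_k\succ0$, and put

$$
e=e_k,\qquad P=T_k^{-1}-I,\qquad\lambda(Z)=\det(Z+P),\qquad\mathcal Y=\{\lambda=0\}.
$$

Here $P\succeq0$ and $P\ne0$. The polynomial $\lambda$ is irreducible of degree $n$. At a point of $\mathcal Y$ where $Z+P$ has corank one, $\nabla\lambda=\operatorname{adj}(Z+P)=vv^\top$, where $v$ spans the kernel.

**Lemma 1.** A generic point $Z_*\in\mathcal Y$ has the following properties, and is then called *regular*.

- The matrix $Z_*+P$ has corank one, and $v^\top Z_*v\neq0$.
- We have $\tau_l(Z_*)\ne0$ for $l\ne k$. In particular, $Z_*$ is invertible.
- Near $Z_*$, the map $\tilde F:=\lambda^eF$ is holomorphic and equals $\kappa\nabla\lambda$ on $\mathcal Y$, with $\kappa$ holomorphic and nonzero.

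Moreover, no polynomial $Z\mapsto\tau_l(-Z)$ vanishes identically on $\mathcal Y$. ◇

*Proof:* Suppose that $\tau_l(\pm Z)$ vanishes on $\mathcal Y$. It is nonzero and has degree at most $n$, so it is a constant multiple of $\lambda$. Comparing top-degree terms shows that $T_l$ is invertible. Comparing the unique zeros of multiplicity $n$ gives $T_l^{-1}-I=\pm P$. The plus sign forces $l=k$. The minus sign is impossible, since both matrices are positive semidefinite and $P\ne0$.

With $U=T_k^{-1}W_{k-1}T_k^{-1}$, the $k$th term of $F$ is

$$
c_k(Z+P)^{-1}+(Z+P)^{-1}U(Z+P)^{-1}.
$$

Thus we can take $\kappa=c_k$ if $e=1$, and $\kappa=\langle U,\nabla\lambda\rangle$ if $e=2$. Every direction $v$ occurs as a kernel. Hence $\kappa$ and $v^\top Z_*v=-v^\top Pv$ are generically nonzero. ∎

For invertible $Z,Z'\in\mathbb S$, define the self-adjoint operator

$$
\mathcal L_{Z,Z'}\eta=Z^{-1}\eta Z^{-1}-Z'^{-1}\eta Z'^{-1}.
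$$

The relation $\mathcal L_{Z,Z'}\eta=0$ is preserved when one congruence $X\mapsto g^\top Xg$, with $g\in GL_n(\mathbb C)$, is applied to $Z$, $Z'$, and $\eta$.

**Lemma 2.** Let $\eta\neq0$ and $\mathcal L_{Z,Z'}\eta=0$. If

$$
\langle F(g^\top Zg),g^\top\eta g\rangle=\langle F(g^\top Z'g),g^\top\eta g\rangle\tag{9}
$$

as rational functions of $g$, then $Z=Z'$. ◇

*Proof:* Fix a regular point $Z_*$. Choose $g_0$ with $g_0^\top Zg_0=Z_*$, and put $y=g_0v$. As $g_0$ varies, Witt's theorem shows that $y$ ranges over the quadric $y^\top Zy=v^\top Z_*v\ne0$. The choices with $y^\top\eta y\ne0$ therefore give a dense set of directions. Take one such choice.

The map $g\mapsto g^\top Zg$ is a submersion. Hence $\{g:\lambda(g^\top Zg)=0\}$ is smooth at $g_0$. Let $\mathcal M$ be its irreducible component through $g_0$. By Lemma 1, the left-hand side of (9) has a pole along $\mathcal M$, because its leading coefficient at $g_0$ is $\kappa\,y^\top\eta y$. So $\mathcal M$ is also a component of

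$$
\Big\{g:\prod_l\tau_l(g^\top Z'g)=0\Big\}.\tag{10}
$$

For skew-symmetric $\omega$, left multiplication by the connected group $\exp(tZ'^{-1}\omega)$ leaves $g^\top Z'g$ unchanged. It therefore preserves each component of (10). Differentiating $\lambda(g^\top Zg)=0$ along this action gives

$$
y^\top ZZ'^{-1}\omega y=0\qquad\text{for every skew-symmetric }\omega.
$$

Thus $y$ is an eigenvector of $Z'^{-1}Z$. Since these directions are dense, $Z'$ is a scalar multiple of $Z$. The relation $\mathcal L_{Z,Z'}\eta=0$ then gives $Z'=\pm Z$.

If $Z'=-Z$, then by (10), $\prod_l\tau_l(-Y)$ vanishes for $Y\in\mathcal Y$ near $Z_*$. Since $\mathcal Y$ is irreducible, this contradicts Lemma 1. ∎

**Lemma 3.** The set $\mathcal R_r$ of pairs of invertible matrices $(Z,Z')\in\mathbb S^2$ with $\dim\ker\mathcal L_{Z,Z'}\ge r$ has codimension at least $r$. ◇

*Proof:* By congruence, fix $Z'=I$ and write $M=Z^{-1}$. Divide the matrices $M$ into finitely many types. A type records the Jordan block sizes of each eigenvalue, which eigenvalues equal $\pm1$, and which are mutually reciprocal.

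For an eigenvalue $\mu$ with block sizes $a_i$, put $n_\mu=\sum_ia_i$ and $z_\mu=\sum_{i,j}\min(a_i,a_j)$. The commutant of $M$ has dimension $z=\sum_\mu z_\mu$.

Similar complex symmetric matrices are orthogonally similar [14, Ch. XI]. The codimension in $\mathbb S$ of the similarity class of $M$ is therefore the dimension $s_+$ of the cokernel of $\omega\mapsto[\omega,M]$, viewed as a map from skew-symmetric to symmetric matrices. This cokernel is dual to the symmetric commutant. The kernel is the skew-symmetric commutant, of dimension $s_-$. From $s_++s_-=z$ and $s_+-s_-=n$, we get

$$
s_+=\sum_\mu\tfrac12(z_\mu+n_\mu).
$$

A type with $\ell$ free eigenvalues has codimension at least $s_+-\ell$. It remains to show that $\ell+\dim\ker\mathcal L\le s_+$.

The kernel consists of the symmetric solutions of $M\eta M^\top=\eta$, and its dimension can be computed with $M$ in Jordan form. Two blocks $i\le j$ contribute at most $\min(a_i,a_j)$ if their eigenvalues have product $1$, and nothing otherwise [14, Ch. VIII]. There are three cases.

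- An eigenvalue $\mu=\pm1$ is not free and contributes at most $(z_\mu+n_\mu)/2$ to the kernel.
- A reciprocal pair $\mu\ne\mu^{-1}$ has one free parameter, and $1\le(n_\mu+n_{1/\mu})/2$. It contributes at most $(z_\mu+z_{1/\mu})/2$ to the kernel, because $\min(\cdot,\cdot)$ is a positive semidefinite kernel.
- Any other eigenvalue contributes nothing to the kernel. It has one free parameter, and $1\le(z_\mu+n_\mu)/2$.

Summing proves the claim. ∎

## Appendix C: Proof of Proposition 3

Ordered pairs of distinct solutions over $\Omega$ form a covering space of pure dimension $2d$. It suffices to show that this space is irreducible. Its points are triples $(\Sigma_{\rm i},Z,Z')$ with $Z\neq Z'$ and

$$
\mathcal L_{Z,Z'}\Sigma_{\rm i}=F(Z')-F(Z).\tag{11}
$$

Take an irreducible component. Let $\mathcal V$ be the closure of its projection to the space of invertible pairs $(Z,Z')$, and let $r$ be the generic dimension of $\ker\mathcal L$ on $\mathcal V$. By (11), generic fibers of the projection have dimension at most $r$. Thus $\dim\mathcal V\ge2d-r$.

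Suppose that $r\ge1$. By Lemma 3, $\mathcal V$ is a component of $\mathcal R_r$. Since $GL_n(\mathbb C)$ is connected, $\mathcal V$ is invariant under congruence.

The image of the projection contains a dense open subset of $\mathcal V$. On this subset, (11) shows that $F(Z')-F(Z)$ is orthogonal to $\ker\mathcal L_{Z,Z'}$. Choose a pair in this subset and a nonzero $\eta$ in the kernel. Then (9) holds for $g$ near $I$, and hence identically. Lemma 2 gives $Z=Z'$, a contradiction.

Therefore $r=0$. Every component then shares a dense open subset with the graph of the rational map $(Z,Z')\mapsto\mathcal L_{Z,Z'}^{-1}(F(Z')-F(Z))$. This graph is irreducible, so there is only one component. ∎

## Appendix D: Proof of Proposition 4

We construct a hypersurface along which two solutions merge, and then show that no other solution branches there. Write $E$ for the right-hand side of (5). Its derivative in $Z$ is the self-adjoint operator

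$$
\mathsf H\xi=-Z^{-1}(\xi Z^{-1}\Sigma_{\rm i}+\Sigma_{\rm i}Z^{-1}\xi)Z^{-1}+F'(Z)\xi.
$$

*Step 1: A family of folds.* For generic $(Z,\eta)$, the condition $\mathsf H\eta=0$ is a Lyapunov equation with a unique solution $\Sigma_{\rm i}$. We claim that, with this $\Sigma_{\rm i}$, generically

$$
\ker\mathsf H=\mathbb C\eta,\qquad\langle\partial_Z^2E(\eta,\eta),\eta\rangle\ne0.\tag{12}
$$

These conditions are Zariski open, so one example suffices.

Take a regular point $Z_*$. Since $v^\top Z_*v\ne0$, a congruence of coordinates makes $Z_*=I$ and $v=a(1,\dots,1)^\top$ with $a\ne0$. Put $\eta=\operatorname{diag}(1,\dots,n)$ and $\rho=v^\top\eta v\ne0$. Let $C=[1/(i+j)]_{i,j}$, which is positive definite. As $Z\to Z_*$ outside $\mathcal Y$, Lemma 1 gives

$$
\lambda^{e+1}F'(Z)\xi\to-e\kappa(v^\top\xi v)vv^\top,\qquad\lambda^{e+1}\Sigma_{\rm i}\to-e\kappa\rho a^2C.
$$

Consequently,

$$
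\lambda^{e+1}\mathsf H\xi\to e\kappa\big[\rho a^2(\xi C+C\xi)-(v^\top\xi v)vv^\top\big],
$$

$$
\lambda^{e+2}\langle\partial_Z^2E(\eta,\eta),\eta\rangle\to e(e+1)\kappa\rho^3\ne0.
$$

The limiting operator is a rank-one perturbation of an invertible one, so its corank is at most one. This proves (12).

By the Morse lemma with parameters, (12) implies that $p$ has the local form $(t,y)\mapsto(t^2,y)$. Its local critical values form a smooth hypersurface $\Delta$. The tangent space of $\Delta$ is the range of $dp$, whose annihilator is spanned by

$$
(-\zeta,\eta),\qquad\zeta:=Z^{-1}\eta Z^{-1}.\tag{13}
$$

*Step 2: A generic choice.* We may require $(Z^{-1}\eta)^2$ to have distinct nonzero eigenvalues. Then only finitely many invertible $Z'\in\mathbb S$ satisfy $\mathcal L_{Z,Z'}\eta=0$, since $Z'^{-1}\eta$ must be a square root of that matrix. We may also require that every such $Z'\ne Z$ satisfy

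$$
Z'\in\mathcal U,\qquad\langle F(Z')-F(Z),\eta\rangle\ne0.\tag{14}
$$

Indeed, these triples $(Z,Z',\eta)$ form a variety of dimension at most $2d$, whose components are invariant under congruence. By Lemma 2, every orbit contains a point with $Z\in\mathcal U$ at which (14) holds. The exceptional triples thus have dimension less than $2d$, and a generic $(Z,\eta)$ avoids their projection.

Fix such a fold, with image $\beta\in\Delta$. After moving it slightly, we can assume that $\beta$ is a smooth point of the hypersurface $\mathbb S^2\setminus\Omega$. Then $\beta$ has a small neighborhood $\mathcal B$ such that $\mathcal B\setminus\Delta\subset\Omega$ has fundamental group $\mathbb Z$. A generator exchanges the two sheets of the fold.

*Step 3: No other sheet is permuted.* Suppose that the covering over $\mathcal B\setminus\Delta$ has another component with at least two sheets. Choose solutions $Z_j$ on it, over points $\beta_j\to\beta$. We do not assume that the $Z_j$ are bounded. Pass to a subsequence along which the $d$-dimensional spaces

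$$
\mathcal C_j=\{(\xi,Z_j^{-1}\xi Z_j^{-1}):\xi\in\mathbb S\}
$$

converge to a space $\mathcal C$. By (5), the same matrix $Z_j$ is a solution at every point of $\beta_j+\mathcal C_j$.

Suppose that $\mathcal C$ contains a direction transverse to $\Delta$. For large $j$, the space $\beta_j+\mathcal C_j$ then contains a disc in $\mathcal B$ through $\beta_j$ that meets $\Delta$ once and transversally. A loop in this disc generates the fundamental group and fixes $Z_j$. This is impossible on a component with at least two sheets.

Hence $\mathcal C$ is tangent to $\Delta$. The annihilator of $\mathcal C_j$ is $\{(-Z_j^{-1}\xi Z_j^{-1},\xi):\xi\in\mathbb S\}$. By (13), there are $\eta_j\to\eta$ with $Z_j^{-1}\eta_jZ_j^{-1}\to\zeta$. Thus $(Z_j^{-1}\eta_j)^2\to(Z^{-1}\eta)^2$.

The limit has distinct nonzero eigenvalues, so a subsequence of $Z_j^{-1}\eta_j$ converges to one of its square roots. Therefore $Z_j\to Z'$, where $Z'$ is invertible and $\mathcal L_{Z,Z'}\eta=0$. By Step 2, $Z'\in\mathcal U$, so $Z'$ solves (5) at $\beta$.

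Pairing (11) with $\eta$ and using (14) forces $Z'=Z$. Then $Z_j$ lies on the fold for large $j$, a contradiction. The local monodromy is therefore a transposition. ∎

## Appendix E: Proof of Proposition 5

*Step 1: Solutions on a pole.* For a defect with $T_k\succ0$, consider the equations

$$
\Sigma_{\rm f}=Z^{-1}\Sigma_{\rm i}Z^{-1}+s\nabla\lambda(Z),\qquad\lambda(Z)=0,\tag{15}
$$

in the unknowns $(Z,s)$. We claim that they generically have at least $n2^{n-1}$ nondegenerate solutions.

The generic count depends only on the complex congruence class of $P$, that is, on its rank. Nondegenerate solutions persist under perturbation, and every nonzero class has rank-one matrices in its closure. It therefore suffices to give an example with $P=bb^\top$.

Take $\Sigma_{\rm f}=I$ and $\Sigma_{\rm i}=\operatorname{diag}(\alpha_i)$. After rescaling $s$ by $-\det Z$, (15) becomes

$$
Z^2=\Sigma_{\rm i}+s\,bb^\top,\qquad b^\top Z^{-1}b=-1.\tag{16}
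$$

By rescaling $b$, we may replace $-1$ with any nonzero number.

The eigenvalues $\mu_i(s)$ of $\Sigma_{\rm i}+sbb^\top$ solve $\varphi(\mu)=s$, where $1/\varphi(\mu)=\sum_ib_i^2/(\mu-\alpha_i)$. For generic $\alpha$ and $b$, this $\varphi$ is a generic rational function of degree $n$ with a simple pole at infinity. It has $2n-2$ simple critical points, whose values are finite, distinct, and different from $0$ and $\varphi(0)$.

On the $2^n$ square roots $Z$, the function $b^\top Z^{-1}b$ takes the values

$$
\chi(s)=\sum_i\pm\frac{\mu_i'(s)}{\sqrt{\mu_i(s)}}.
$$

These branches define a meromorphic function on a compact Riemann surface, possibly disconnected. We count its poles with multiplicity.

- At $s_*=\varphi(0)$, all $2^n$ branches grow like $(s-s_*)^{-1/2}$. They contribute $2^{n-1}$.
- At a critical value $s_*$, two eigenvalues collide. The $2^{n-1}$ branches with opposite signs on this pair grow like $(s-s_*)^{-1/2}$, and the others stay bounded. Each critical value contributes $2^{n-2}$.
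- There are no other finite poles, and all branches tend to zero as $s\to\infty$.

The degree of $\chi$ is thus $2^{n-1}+(2n-2)2^{n-2}=n2^{n-1}$. A generic value is attained at that many points, with $\chi'\ne0$ and with distinct nonzero $\mu_i$. At those points the derivative of $Z\mapsto Z^2$ is invertible, so the solutions of (16) are nondegenerate. This proves the claim.

For generic data, every solution of (15) has $Z$ regular and $s\ne0$. Indeed, the other triples $(\Sigma_{\rm i},Z,s)$ form a set of dimension less than $2d$.

*Step 2: Perturbation.* Fix generic data and divide both $\Sigma_{\rm i}$ and $\Sigma_{\rm f}$ by a small $\theta$. Equation (5) becomes

$$
\Sigma_{\rm f}=Z^{-1}\Sigma_{\rm i}Z^{-1}+\theta F(Z).\tag{17}
$$

At $\theta=0$, it has $2^n$ nondegenerate solutions in $\mathcal U$, and these persist.

Near a solution of (15), put $\theta=t^e$ and introduce a new unknown $y$:

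$$
\Sigma_{\rm f}=Z^{-1}\Sigma_{\rm i}Z^{-1}+y^{-e}\tilde F(Z),\qquad\lambda(Z)=ty.
$$

At $t=0$, Lemma 1 identifies this system with (15), where $s=\kappa y^{-e}$. Each solution of (15) gives $e$ values of $y$. By the implicit function theorem, they yield $e$ distinct nondegenerate solutions of (17) in $\mathcal U$ for small $t\ne0$.

Apply this to every defect, using (7) when necessary. Solutions from different defects have different limits, because a regular point is a zero of only one $\tau_k$. We obtain $2^n+n2^{n-1}\delta$ nondegenerate solutions. They persist to nearby data in $\Omega$, which proves the bound.

*Step 3: Equality.* For $n=1$, the right-hand side of (5) is a rational function of $Z$ with $2+\delta$ poles, counted with multiplicity. Hence $D=2+\delta$.

In the second stated case, $\delta=1$ and $T_1^{-1}-I=bb^\top$. By the matrix inversion lemma, (5) becomes

$$
Z\Sigma_{\rm f}Z=\Sigma_{\rm i}+s\,bb^\top,\qquad s=\frac{\varepsilon_0}{1+b^\top Z^{-1}b}.
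$$

A congruence brings generic data to the form used in Step 1. The solutions are then zeros of $1+\chi(s)-\varepsilon_0/s$, which has $n2^{n-1}+2^n$ poles. This gives the matching upper bound. ∎

## Appendix F: Closed Forms in Theorem 1

For $\delta=0$, formula (6) has order $n$. In general, the solution $Z\succ0$ is a holomorphic branch near a point of $\mathcal O$ whose data lie in $\Omega$. By the primitive element theorem, its entries lie in a field generated by one root of a polynomial of degree $D$. So the gains have a closed form of order $D$, and radicals suffice if $D\le4$. For $\delta>0$, Proposition 5 shows that $D\le4$ exactly when $n=1$ and $\delta\le2$.

Now let $\mathcal G=\mathfrak S_D$ with $D\ge5$, and take a tower of order $q<D$. Let $\mathbb L$ be the field generated over $\mathbb K_0$ by all solutions of (5), inside an algebraic closure of the last field of the tower. Put $\mathcal G_j=\operatorname{Gal}(\mathbb L\mathbb K_j/\mathbb K_j)$. We show by induction that $\mathfrak A_D\subset\mathcal G_j$.

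Adjoining a transcendental element does not change this group. Suppose instead that $y$ is algebraic of degree $r$ over $\mathbb K_j$. In case (b), $ry-\operatorname{Tr}y$ has zero derivatives, so $y\in\mathbb K_j$. In case (c), $y^r/\operatorname{Norm}y$ has zero derivatives, so the extension is cyclic. In case (a), the normal closure has degree at most $q!<D!/2$.

In each case, $\mathcal G_{j+1}$ contains the kernel of a homomorphism from $\mathcal G_j$ to a group that is cyclic or has order less than $D!/2$. Since $\mathfrak A_D$ is simple and nonabelian, it lies in this kernel. This completes the induction.

The group $\mathfrak A_D$ fixes no solution, so no solution of (5) has all its entries in the tower. By Proposition 1, $Z$ is recovered rationally from the optimal gains, and also from the gradient of the optimal cost. Every field of the tower is closed under differentiation. Hence neither the family of gains nor the cost has a closed form of order $q$. ∎
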